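# Polynomial type large deviation inequalities for degenerate and non-identifiable statistical random fields

Claude

*Autonomous unpublished manuscript*

**Abstract** The polynomial type large deviation inequality of Yoshida (2011) concerns a locally asymptotically quadratic random field with nondegenerate information and a unique true value. We extend it to fields whose drift dominates the square of an arbitrary deterministic gauge, and whose fluctuation has, at each single point, moments of the order of that gauge. The additional factor in the bound is the number of coefficients of a piecewise polynomial approximation of the fluctuation. For a fluctuation with sufficiently integrable derivatives of a fixed order, this factor is a covering number. A matching lower bound then characterizes the deterministic limit fields for which the inequality holds throughout this class. For a holomorphic fluctuation with moment bounds on a complex neighborhood, the factor is $(\log b_T)^d$ when all but $d$ coordinates are identified at a polynomial rate, and this order is optimal. The factor is constant when the squared gauge comes from a fixed real analytic function and a smooth fluctuation vanishes with the gauge. As an application, we obtain the inequality for sampled, elliptic, exponentially mixing diffusions with coefficients analytic in the parameter, uniformly in the true value and with no identifiability condition.

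**Keywords** Large deviation · Quasi-likelihood analysis · Singular model · Fekete points · Diffusion process

## 1 Introduction

In the theory of Ibragimov and Has'minskii (1981), the moments of an estimator are controlled through a large deviation estimate for the likelihood ratio field; see Kutoyants (2004) for diffusions. Yoshida (2011) derived an estimate of polynomial order for general quasi-likelihood fields. We begin with his result.

Let $\Theta\subset\mathbb R^m$ be bounded and open, let $\mathcal T$ be a set, and let $\mathbb H_T$ be a random field on $\Theta\times\mathcal T$. The true value $\xi_0=(\theta_0,\tau_0)$ ranges over a set $K$, and $P=P_{\xi_0}$. Put
$$\mathbb Z_T(\theta,\tau)=\exp\{\mathbb H_T(\theta,\tau)-\mathbb H_T(\theta_0,\tau)\}.$$
Take invertible matrices $a_T\to0$ with bounded condition numbers. With $b_T=\|a_T^{-1}\|^2$ and $u=a_T^{-1}(\theta-\theta_0)$, write
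$$\log\mathbb Z_T=\Delta_T(\tau)[u]-\tfrac12\Gamma(\tau)[u,u]+r_T(u,\tau).$$

**Theorem 0** (Yoshida 2011, Theorem 1) *Fix $L>0$, $\alpha,\rho_1\in(0,1)$, $\rho>0$, $\beta_2\ge0$ and $\rho_2\in(\alpha\rho,1-2\beta_2)$. Put $M=L/(1-\rho_1)$ and $M_2=L/(1-2\beta_2-\rho_2)$. Assume the following, uniformly in $T$, $\xi_0$ and $r>0$.*

(i) *Outside an event of probability $O(r^{-L})$, one has $\Gamma(\tau)\ge4r^{-\rho_1}I$ and $|r_T(u,\tau)|<r^{-\rho_1}(1+|u|^2)$ for all $\tau$ and all $r\le|u|\le b_T^{(1-\alpha)/2}$.*

(ii) *A random field $\mathbb Y$ satisfies $\mathbb Y(\theta,\tau)\le-\chi|\theta-\theta_0|^\rho$, where $\chi>0$ and $P[\chi\le r^{-(\rho_2-\alpha\rho)}]=O(r^{-L})$.*

(iii) *$\sup_\tau|\Delta_T(\tau)|$ is bounded in $L^M$. The supremum of $b_T^{1/2-\beta_2}|b_T^{-1}\log\mathbb Z_T-\mathbb Y|$ over $\tau$ and $|\theta-\theta_0|\ge b_T^{-\alpha/2}$ is bounded in $L^{M_2}$.*

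*Then, with the same uniformity,*
$$P\Big[\sup_{|u|\ge r,\ \tau}\mathbb Z_T\ge\exp\big(-\tfrac12r^{2-(\rho_1\vee\rho_2)}\big)\Big]\le Cr^{-L}.$$

Two hypotheses confine this theorem to regular models. The lower bound on $\Gamma$ excludes singular information, even though (ii) admits $\rho>2$. Condition (ii) excludes a second true value. Both are needed uniformly, so $K$ must also stay away from points where either one fails. Mixtures, reduced rank models and neural networks all have such points.

The conditional and simplified versions of the theorem (Yoshida 2018, 2021) keep both hypotheses. Uchida and Yoshida (2013) give criteria for the bound on $\chi$. Masuda and Shimizu (2017) and Kinoshita and Yoshida (2019) pass to penalized fields. For non-identifiable quasi-likelihoods, Yoshida and Yoshida (2023) obtain limit laws of penalized estimators. They assume a majorization of the field whose random coefficient has a tight supremum, and they point to resolution of singularities as a means of verifying it.

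More is known for independent observations. Liu and Shao (2003) treat loss of identifiability under a Donsker hypothesis on normalized scores. Gassiat and van Handel (2014) bound the corresponding entropy for location mixtures, with constants depending on the true density. Watanabe (2009) treats log likelihood ratios that extend holomorphically as $L^p$-valued functions, at a fixed true distribution.

In this article $|u|$ is replaced by an arbitrary deterministic function $w_T\ge0$, called the gauge. Theorem 1 contains Theorem 0 with the same exponents. It requires a lower bound on the drift in terms of $w_T$, a moment bound on the fluctuation at single points, and an approximation of the fluctuation by piecewise polynomials. The size of this approximation multiplies the bound. Under the moment conditions of Sect. 3, we evaluate it in three cases.

- For fluctuations of class $C^s$, with $M\ge1$ and $sM>m$, it is a covering number (Theorem 2). For deterministic drift, the resulting bound has the exact worst-case order for every bounded gauge, up to the additive term $r^{-L}$ (Theorem 5). This yields a necessary and sufficient condition on the limit field (Corollary 2).
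- For holomorphic fluctuations it is $(\log b_T)^d$, if all but $d$ coordinates are identified at a polynomial rate (Theorem 3). The case $d=m$ asks nothing of the gauge. The order is optimal (Theorem 6).
- It is constant if the squared gauge comes from a fixed analytic function and the fluctuation is sufficiently smooth and vanishes with the gauge (Theorem 4).

Section 5 removes both identifiability conditions from the inequality for the diffusion model of Yoshida (2011, Sect. 6), at the cost of analyticity in the parameter. We treat tail and moment bounds only, and do not study limit laws or Bayes estimators.

Our decomposition into shells is the usual peeling device (van der Vaart and Wellner 1996; Nishiyama 2010). Peeling takes a bound on the supremum over each shell as an input. We obtain that bound on shells of arbitrary shape by applying Fekete points to powers of polynomials, a device from approximation theory (Bloom et al. 2012; Altschuler and Parrilo 2021). Theorem 4 uses Watanabe's idea of dividing by a monomial after resolution of singularities. Here that idea is applied to fields of finite smoothness, and jointly in the parameter and the true value.

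## 2 Polynomial type large deviation inequality for a general gauge

From now on $\Theta$ is any bounded subset of $\mathbb R^m$, and $b_T$ is any family of positive numbers. Fields, gauges and scales may depend on $\xi_0$. Exponents and the positive constants $c,C$ do not depend on $T$, $\xi_0$ or the levels $r,t$. As in Yoshida (2011), suprema are assumed measurable. An event involving a supremum over the empty set is empty. We write $\|F\|_M=(E|F|^M)^{1/M}$ for every $M>0$.

Fix $L>0$ and $\rho_1\in[0,1)$, and let $M=L/(1-\rho_1)$. Given a deterministic function $w_T:\Theta\to[0,\infty)$, put
$$V_T(r)=\{\theta;\ w_T(\theta)\ge r\},\qquad S_T(t)=\{\theta;\ t\le w_T(\theta)<2t\}.$$
We consider a decomposition
$$\log\mathbb Z_T(\theta,\tau)=\mathbb X_T(\theta,\tau)-\mathbb D_T(\theta,\tau)$$
into a fluctuation $\mathbb X_T$ and a drift $\mathbb D_T$. Both may be random. The first two conditions refer to a central zone $U_T\subset\Theta$.

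**[G1]** For $r\ge1$,
$$P\big[\mathbb D_T(\theta,\tau)<\tfrac34r^{-\rho_1}w_T(\theta)^2\text{ for some }(\theta,\tau)\in(V_T(r)\cap U_T)\times\mathcal T\big]\le Cr^{-L}.$$

**[G2]** One of the following holds.

(a) $U_T=\Theta$. In this case we put $\rho_2=0$.

(b) $U_T=\{w_T\le b_T^{(1-\alpha)/2}\}$ and $w_T\le C_0b_T^{1/2}$. With $\alpha,\rho,\rho_2,\beta_2,M_2$ and $\chi$ as in Theorem 0, a random field $\mathbb Y$ satisfies $\mathbb Y\le-\chi(b_T^{-1/2}w_T)^\rho$ and
$$\Big\|\sup_{(\Theta\setminus U_T)\times\mathcal T}b_T^{1/2-\beta_2}\big|b_T^{-1}\log\mathbb Z_T-\mathbb Y\big|\Big\|_{M_2}\le C.$$

*Remark 1* Suppose that $b_T^{-1}\log\mathbb Z_T$ has a deterministic limit $\mathbb Y(\theta)\le0$. Then one may take $\mathbb D_T=w_T^2=-b_T\mathbb Y$, $U_T=\Theta$ and $\rho_1=0$. Conditions [G1] and [G2] hold automatically, whatever the Hessian and the zero set of $\mathbb Y$ may be.

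The next condition involves no supremum over $\theta$ inside the expectation.

**[G3]** $\big\|\sup_\tau|\mathbb X_T(\theta,\tau)|\big\|_M\le Cw_T(\theta)$ for every $\theta\in V_T(1)$.

We say that a polynomial has type $(n_1,\dots,n_m)\in\mathbb N^m$ if its degree in the $i$th variable is less than $n_i$. The size of this type is $n_1\cdots n_m$, the number of coefficients.

**[G4]** For each $t\ge1$, the shell $S_T(t)$ is a finite union of deterministic sets $A_j$. There are random polynomials $\mathsf P_j(\cdot,\tau)$ of deterministic types, whose sizes add up to at most $\Lambda_T(t)$, such that for each $j$
$$\Big\|\sup_{A_j\times\mathcal T}|\mathbb X_T-\mathsf P_j|\Big\|_M\le Ct.$$

No bound on the coefficients of $\mathsf P_j$ is required. Put $\varrho=\rho_1\vee\rho_2$ and
$$\mathsf p_T(r)=P\Big[\sup_{V_T(r)\times\mathcal T}\big\{\log\mathbb Z_T(\theta,\tau)+\tfrac12w_T(\theta)^{2-\varrho}\big\}\ge0\Big].$$

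**Theorem 1** *Under* [G1]–[G4], *for all $T$, $\xi_0\in K$ and $r\ge1$,*
$$\mathsf p_T(r)\le\frac C{r^L}\Big\{1+\sum_{k=0}^\infty2^{-kL}\Lambda_T(2^kr)\Big\}.\tag{1}$$
*In particular, if $\Lambda_T(t)\le C$, then*
$$\mathsf p_T(r)\le Cr^{-L}.\tag{2}$$

*Proof* (a) *One shell.* Let $A\ne\emptyset$ be one of the sets in [G4], let $\mathsf P$ be its polynomial, and let $n$ be the size of its type. Put $R=\sup_{A\times\mathcal T}|\mathbb X_T-\mathsf P|$. Lemma 2 in Sect. 6 provides deterministic points $z_1,\dots,z_D\in A$, with $D\le\lceil M\rceil^mn$, such that
$$\sup_A|\mathsf P(\cdot,\tau)|^M\le2\sum_{i=1}^D|\mathsf P(z_i,\tau)|^M$$
for every $\tau$ and every outcome. Replacing $\mathsf P$ by $\mathbb X_T$ on both sides gives
$$\sup_{A\times\mathcal T}|\mathbb X_T|^M\le CD\,R^M+C\sum_{i=1}^D\sup_\tau|\mathbb X_T(z_i,\tau)|^M.$$
By [G3] and [G4], the right side has expectation at most $Cnt^M$. Summing over the sets $A_j$, we obtain
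$$E\Big[\sup_{S_T(t)\times\mathcal T}|\mathbb X_T|^M\Big]\le C\Lambda_T(t)t^M\tag{3}$$
for every nonempty shell.

(b) *The central zone.* Let $t_k=2^kr$. By (3), and since $r\le t_k$,
$$P\Big[\sup_{S_T(t_k)\times\mathcal T}|\mathbb X_T|>\tfrac18r^{-\rho_1}t_k^2\Big]\le C\Lambda_T(t_k)(r^{-\rho_1}t_k)^{-M}\le C\Lambda_T(t_k)t_k^{-L}.$$
Outside these events and the event in [G1], we have on $(V_T(r)\cap U_T)\times\mathcal T$
$$\log\mathbb Z_T\le-\tfrac58r^{-\rho_1}w_T^2\le-\tfrac58w_T^{2-\varrho}.$$

(c) *The outer zone.* This step is needed only under [G2](b), and it follows Yoshida's argument. Put $\bar r=C_0b_T^{1/2}$. We may assume $r\le\bar r$, since otherwise $V_T(r)$ is empty. Outside $U_T$ we have $b_T\mathbb Y\le-\chi b_T^{1-\alpha\rho/2}$. The condition on $\chi$ and Markov's inequality give
$$P\big[\chi b_T^{1-\alpha\rho/2}\le\bar r^{2-\rho_2}\big]+P\Big[\sup_{(\Theta\setminus U_T)\times\mathcal T}|\log\mathbb Z_T-b_T\mathbb Y|>\tfrac38\bar r^{2-\rho_2}\Big]\le Cb_T^{-L/2}\le Cr^{-L}.$$
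Outside these two events, $\log\mathbb Z_T\le-\frac58\bar r^{2-\rho_2}\le-\frac58w_T^{2-\varrho}$ on $(V_T(r)\setminus U_T)\times\mathcal T$.

Since $w_T\ge1$ on $V_T(r)$, the supremum defining $\mathsf p_T(r)$ is at most $-1/8$ outside all the exceptional events. Adding their probabilities proves (1). □

*Remark 2* For a given $r$, the proof uses [G3] only on $V_T(r)$.

*Remark 3* To recover Theorem 0, take $w_T=|u|$, $\mathbb X_T=\Delta_T[u]$ and $\mathbb D_T=\frac12\Gamma[u,u]-r_T$. For $r\ge2$, condition (i) gives $\mathbb D_T\ge r^{-\rho_1}(|u|^2-1)\ge\frac34r^{-\rho_1}|u|^2$ on $V_T(r)\cap U_T$, outside its exceptional event. This proves [G1], which is trivial for $r<2$. Since $|u|\le b_T^{1/2}|\theta-\theta_0|$, conditions (ii) and (iii) give [G2](b). Condition (iii) gives [G3]. Finally, $\mathbb X_T$ is itself a polynomial of type $(2,\dots,2)$, so [G4] holds with $\Lambda_T=2^m$.

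**Corollary 1** *Assume* [G1]–[G4] *with $\Lambda_T(t)\le\bar\Lambda_T$ for all $t$, where $\bar\Lambda_T\ge1$. Let $(\hat\theta_T,\hat\tau_T)$ be a $\Theta\times\mathcal T$-valued estimator such that $\mathbb H_T(\hat\theta_T,\hat\tau_T)\ge\mathbb H_T(\theta_0,\hat\tau_T)$. Then*
$$E[w_T(\hat\theta_T)^p]\le C_p\bar\Lambda_T^{p/L}\qquad(0<p<L).$$

*Proof* By (1), $P[w_T(\hat\theta_T)\ge r]\le1\wedge C\bar\Lambda_Tr^{-L}$. Integrate against $pr^{p-1}dr$. □

## 3 Sufficient conditions

We now verify [G4] from regularity of the fluctuation. The neighborhoods $O$ below do not depend on $T$ or $\xi_0$.

### 3.1 Fluctuation of class $C^s$

Let $s\in\mathbb N$. Denote by $N(A,\delta)$ the least number of closed balls of radius $\delta$, centered in $A$, that cover $A$. Put
$$\mathcal N_T(t)=N\big(S_T(t),(t/b_T^{1/2})^{1/s}\big).$$

**[S]** $M\ge1$ and $sM>m$. The field $\mathbb X_T(\cdot,\tau)$ is of class $C^s$ on an open set $O\supset\overline\Theta$, and
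$$\sup_{\theta\in O}\big\|\sup_\tau|\partial_\theta^s\mathbb X_T(\theta,\tau)|\big\|_M\le Cb_T^{1/2}.$$

**Theorem 2** *Under* [G1]–[G3] *and* [S], *inequality* (1) *holds with $\Lambda_T=C\mathcal N_T$. In particular,* (2) *holds if*
$$w_T(\theta)\ge c\,b_T^{1/2}\operatorname{dist}(\theta,\Theta_0)^s\qquad(\theta\in\Theta)\tag{4}$$
*for nonempty finite sets $\Theta_0=\Theta_0(T,\xi_0)$ of bounded cardinality.*

*Proof* Let $B$ be a closed ball of radius $\delta$ and let $f\in C^s(B)$. The averaged Taylor polynomial $\mathsf P$ of $f$, of degree less than $s$, satisfies
$$\sup_B|f-\mathsf P|^M\le C\delta^{sM-m}\int_B|\partial^sf|^M\,d\theta$$
when $M\ge1$ and $sM>m$ (Brenner and Scott 2008, Sect. 4.3).

Choose $\delta_*>0$ so that closed balls of radius $\delta_*$ centered in $\Theta$ lie in $O$. Since $\Theta$ is bounded, $S_T(t)$ can be covered by at most $C\mathcal N_T(t)$ balls of radius $\delta=\delta_*\wedge(t/b_T^{1/2})^{1/s}$ centered in $S_T(t)$. On each ball, [S] bounds the $L^M$-norm of the approximation error by $Cb_T^{1/2}\delta^s\le Ct$. Each polynomial has type $(s,\dots,s)$, so [G4] follows.

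Under (4), $S_T(t)$ lies within distance $C(t/b_T^{1/2})^{1/s}$ of $\Theta_0$. Hence $\mathcal N_T(t)\le C$. □

*Remark 4* In the setting of Remark 1, the condition $\mathbb Y\le-c|\theta-\theta_0|^\rho$ implies (4) for $s\ge\rho/2$. Thus, under [G3] and [S], nondegeneracy of the information can be dropped. Condition (4) also covers $\mathbb Y=-(\theta^2-\theta_0^2)^2$ uniformly in $\theta_0$, although its two maxima merge at $\theta_0=0$.

### 3.2 Holomorphic fluctuation

When the set of true values has positive dimension, $\mathcal N_T(t)$ typically grows like a power of $b_T$. Polynomials of growing degree do much better. Let $0\le d\le m$ and write $\theta=(\theta',\theta'')\in\mathbb R^{m-d}\times\mathbb R^d$.

**[H]** (i) The field $\mathbb X_T(\cdot,\tau)$ extends holomorphically to an open set $O\subset\mathbb C^m$ containing $\overline\Theta$, and $\sup_{z\in O}\|\sup_\tau|\mathbb X_T(z,\tau)|\|_M\le Cb_T^{1/2}$.

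(ii) For some $s\in\mathbb N$, $w_T(\theta)\ge c\,b_T^{1/2}|\theta'-\theta_0'|^s$ on $\Theta$.

Any $M>0$ is allowed here, and (ii) is void when $d=m$.

**Theorem 3** *Under* [G1]–[G3] *and* [H], *for $r\ge1$,*
$$\mathsf p_T(r)\le C\{\log(e+b_T)\}^d\,r^{-L}.$$

*Proof* Choose $\eta>0$ so that closed polydiscs of radius $4\eta$ centered in $\overline\Theta$ lie in $O$. Cover $\overline\Theta$ by finitely many closed real cubes of half-side $\eta$ centered in $\overline\Theta$. Fix one of them, $Q=Q'\times Q''$.

Let $R$ be the supremum of $b_T^{-1/2}|\mathbb X_T|$ over $\mathcal T$ and the concentric polydisc of radius $3\eta$. The function $|\mathbb X_T(\cdot,\tau)|^M$ is plurisubharmonic. Its sub-mean value inequality and [H](i) give $\|R\|_M\le C$.

Let $N=\lceil\log(e+b_T)\rceil$. Expand $\mathbb X_T$ in $\theta''$ about the center of $Q''$. Let $g$ be the sum of the terms of degree less than $N$ in each coordinate of $\theta''$. For $\theta''\in Q''$ and $\theta'$ in the polydisc of radius $3\eta$, Cauchy's estimates give
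$$|g|\le Cb_T^{1/2}R,\qquad|\mathbb X_T-g|\le C3^{-N}b_T^{1/2}R\le CR.$$

If $d=m$, put $\mathsf P=g$. Otherwise let $y$ be the point of $Q'$ nearest to $\theta_0'$, so that $|\theta'-y|\le|\theta'-\theta_0'|$ on $Q'$. Let $\mathsf P$ be the Taylor polynomial of $g$ in $\theta'$ at $y$, of degree less than $s$. Cauchy's estimates and [H](ii) yield
$$|g-\mathsf P|\le Cb_T^{1/2}R|\theta'-y|^s\le CRt\qquad\text{on }Q\cap S_T(t).$$
In both cases the real part of $\mathsf P$ has a type of size $s^{m-d}N^d$. Thus [G4] holds with $\Lambda_T=CN^d$, and Theorem 1 applies. □

### 3.3 Analytic gauge

The logarithm disappears if the fluctuation vanishes together with a fixed analytic function. Let $\lambda_0=\lambda_0(\xi_0)$ range over a compact set $K_0\subset\mathbb R^{m'}$. For a single true value one may take $m'=0$. For uniform results the natural choice is $\lambda_0=\theta_0$. We write $|f|_{s,O}$ for the supremum on $O$ of the absolute values of the derivatives of $f$ of orders $0,\dots,s$.

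**[R]** The field $\mathbb X_T$ is a sum of a fixed number of terms $\beta_TF_T(\theta,\lambda_0,\tau)$, with $\beta_T>0$ deterministic. For each term there are an open set $O\supset\overline\Theta\times K_0$ and a real analytic function $\kappa:O\to[0,\infty)$, both independent of $T$ and $\xi_0$, with the following properties.

(i) $\beta_T^2\kappa(\theta,\lambda_0)\le Cw_T(\theta)^2$ on $\Theta$.

(ii) For each fixed $T$ and $\xi_0$,
$$\lim_{A\to\infty}\ \sup_{z\in O}P\big[\sup_\tau|F_T(z,\tau)|>A\kappa(z)^{1/2}\big]=0.$$

(iii) $F_T(\cdot,\tau)\in C^s(O)$ and $\|\sup_\tau|F_T(\cdot,\tau)|_{s,O}\|_M\le C$. Here $s$ is the integer that Lemma 3 in Sect. 6 associates with $\kappa$, $O$ and $\overline\Theta\times K_0$.

Condition (ii) requires neither a rate nor uniformity in $T$, and $F_T$ need not be analytic.

**Theorem 4** *Under* [G1], [G2] *and* [R], *inequality* (2) *holds.*

*Proof* Apply Lemma 3 to each term. We obtain $\sup_\tau|\mathbb X_T(\theta,\tau)|\le R_Tw_T(\theta)$ for all $\theta\in\Theta$ almost surely, where $\|R_T\|_M\le C$. Hence [G3] holds. Condition [G4] holds with the single set $S_T(t)$ and the zero polynomial. □

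## 4 Lower bounds

In this section there is no parameter $\tau$, and
$$\log\mathbb Z_T=\mathbb X_T-w_T^2,\qquad\mathbb X_T(\theta_0)=w_T(\theta_0)=0.\tag{5}$$
Then [G1] and [G2] hold with $\varrho=0$ and $M=L$. Put
$$J_T(r)=\sum_{k\ge0}\mathcal N_T(2^kr)(2^kr)^{-L}.$$
By Theorem 2 and Remark 2, $\mathsf p_T(r)\le C\{r^{-L}+J_T(r)\}$ whenever [S] holds and [G3] holds on $V_T(r)$. The term $J_T(r)$ cannot be improved for any bounded gauge.

**Theorem 5** *Let $s\in\mathbb N$ and $L>0$. There are constants $c,C$, depending only on $m,s,L$, with the following property. For every bounded gauge $w_T$ vanishing at $\theta_0$, every $b_T>0$ and every $r\ge1$, there is a field* (5) *with $\mathbb X_T\in C^\infty(\mathbb R^m)$ such that*
$$\|\mathbb X_T(\theta)\|_L\le4w_T(\theta)\ \text{ on }V_T(r),\qquad\|\partial^s\mathbb X_T(\theta)\|_L\le Cb_T^{1/2}\ \text{ on }\mathbb R^m,$$
*and*
$$P\Big[\sup_{V_T(r)}\mathbb Z_T\ge1\Big]\ge1\wedge\{cJ_T(r)-r^{-L}\}.$$

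*Proof* Put $t_k=2^kr$, $S_k=S_T(t_k)$ and $\delta_k=(t_k/b_T^{1/2})^{1/s}$. Let $G_k$ be a maximal subset of $S_k$ whose points are at distance greater than $\delta_k$ from one another and from $S_0\cup\dots\cup S_{k-1}$.

By maximality and induction, $S_k$ lies within distance $\delta_0+\dots+\delta_k\le C\delta_k$ of $G_0\cup\dots\cup G_k$. Hence $\mathcal N_T(t_k)\le C\sum_{l\le k}\#G_l$. Summing a geometric series, we get
$$J_T(r)\le C\sum_k\#G_k\,t_k^{-L}.\tag{6}$$

For $z\in G_k$, write $t_z=t_k$ and $\delta_z=\delta_k$, and let $B_z$ be the ball of radius $\delta_z/2$ about $z$. These balls are disjoint, and $w_T\ge t_z$ on $B_z\cap V_T(r)$. Discard the ball containing $\theta_0$, if there is one. Let $\Sigma=\sum_zt_z^{-L}$, the sum being over the remaining points. By (6), $\Sigma\ge cJ_T(r)-r^{-L}$.

Take disjoint events $E_z$ with $P[E_z]=t_z^{-L}/(1\vee\Sigma)$. Fix a smooth function $\phi$ supported in $\{|x|<1/2\}$, with $0\le\phi\le\phi(0)=1$. Define
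$$\mathbb X_T(\theta)=\sum_z4t_z^2\,1_{E_z}\,\phi\big((\theta-z)/\delta_z\big).\tag{7}$$
On $B_z$ we have $\|\mathbb X_T(\theta)\|_L\le4t_z$ and $\|\partial^s\mathbb X_T(\theta)\|_L\le Ct_z\delta_z^{-s}=Cb_T^{1/2}$. On $E_z$ we have $\mathbb X_T(z)=4t_z^2>w_T(z)^2$. The union of the events $E_z$ has probability $1\wedge\Sigma$. □

This identifies the exact substitute for nondegeneracy and identifiability in the class considered.

**Corollary 2** *Let $L\ge1$ and $sL>m$. Let $\mathbb Y:\Theta\to(-\infty,0]$ be bounded and deterministic, with $\mathbb Y(\theta_0)=0$. For $T\in[1,\infty)$, put $b_T=T$ and $w_T^2=-T\mathbb Y$. Then* (2) *holds for every family* (5) *satisfying* [G3] *and* [S] *if and only if*
$$\sup_{\epsilon>0}N\big(\{\epsilon^2\le-\mathbb Y<4\epsilon^2\},\ \epsilon^{1/s}\big)<\infty.\tag{8}$$
*If* (8) *fails, some such family has $\sup_TP[\sup_{V_T(r)}\mathbb Z_T\ge1]=1$ for every $r\ge1$.*

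*Proof* The covering number in (8) equals $\mathcal N_T(t)$ when $\epsilon=t/\sqrt T$. Sufficiency therefore follows from Theorem 2.

If (8) fails, the covering number is unbounded as $\epsilon\downarrow0$. We can then choose $T_1<T_2<\cdots$ with $\mathcal N_{T_r}(r)\ge r^{2L}+1$ for every $r\in\mathbb N$. For $T=T_r$, use (7) with the points of $G_0$ only. Since $\#G_0\ge\mathcal N_T(r)$, at least $r^{2L}$ points remain after the deletion. Give their events equal probabilities with sum one.

Then $\|\mathbb X_T(\theta)\|_L\le4$ and $\|\partial^s\mathbb X_T(\theta)\|_L\le C\sqrt T$ everywhere, while $\sup_{V_T(r)}\mathbb Z_T\ge1$ almost surely. For all other $T$, put $\mathbb X_T=0$. □

The next result shows that the power of the logarithm in Theorem 3 is exact.

**Theorem 6** *Let $1\le d\le m$, $L>0$, $\Theta=(-1,1)^m$, $\theta_0=0$ and $b_T=T\ge e$. For every choice of levels $r=r(T)\in[1,T^{1/4}]$, there is a family* (5) *satisfying* [G3] *and* [H] *such that*
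$$P\Big[\sup_{V_T(r)}\mathbb Z_T\ge1\Big]\ge c\,\big\{1\wedge(\log T)^dr^{-L}\big\}.$$

*Proof* Put $w_T^2=T|\theta'|^2+4r^2|\theta''|^2$, so that [H](ii) holds with $s=1$. Fix an integer $q>1/L$, and let
$$N=\Big\lceil\frac{\log T}{8qd}\Big\rceil,\qquad G=\Big\{\frac12+\frac j{2N};\ 0\le j<N\Big\}^d,\qquad\phi(y)=\prod_{i=1}^d\Big(\frac{\sin Ny_i}{Ny_i}\Big)^q.$$
Take disjoint events $E_z$, $z\in G$, each of probability $p=r^{-L}\wedge N^{-d}$. Define the entire function
$$\mathbb X_T(\theta)=4r^2\Big(\sum_{i=1}^d(\theta_i'')^2\Big)\sum_{z\in G}1_{E_z}\phi(\theta''-z).$$

Since $qL>1$, we have $\sum_{z\in G}|\phi(y-z)|^L\le C$ for real $y$. Thus $\|\mathbb X_T(\theta)\|_L\le Cr|\theta''|^2\le Cw_T(\theta)$ on $\Theta$, which is [G3].

If all $|\operatorname{Im}y_i|\le1$, then $|\phi(y)|\le e^{qdN}\le CT^{1/8}$. On a fixed bounded complex neighborhood of $\overline\Theta$ it follows that
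$$\|\mathbb X_T\|_L\le CrT^{1/8}N^{d/L}\le CT^{1/2},$$
which is [H](i).

On $E_z$, the point $(0,z)$ belongs to $V_T(r)$ and $\mathbb Z_T(0,z)=1$. The union of these events has probability $N^dp=1\wedge N^dr^{-L}$. □

*Remark 5* In [R], analyticity of $\kappa$ cannot be weakened to infinite differentiability. Let $\psi\ge0$ be smooth, supported in $(1,2)$, with maximum one. On $\Theta=(-1,1)$ put $f_j(\theta)=e^{-j^2}\psi(2^j\theta)$ for $j\ge1$. Let $\kappa=\sum f_j^2$ and $F=\sum\zeta_jf_j$, where the $\zeta_j$ are independent standard normal variables. The choice $\mathbb X_T=\sqrt TF$, $w_T^2=T\kappa$ satisfies [R](i)–(iii) for every $s$. Whenever $\sqrt Te^{-j^2}\ge r$, some point has $w_T=r$ and $\log\mathbb Z_T=r\zeta_j-r^2$. Hence $\mathsf p_T(r)\to1$ as $T\to\infty$, for every $r$.

## 5 Estimators for a sampled diffusion without identifiability

Consider an $\ell$-dimensional diffusion
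$$dX_t=a(X_t,\theta_2)\,dt+\sigma(X_t,\theta_1)\,dW_t,\qquad B=\sigma\sigma^\top.$$
Each $\theta_i$ ranges over a compact subset $\Theta_i$ of an open set $O_i\subset\mathbb R^{m_i}$. The true value $\theta^*$ ranges over a set $K\subset\Theta=\Theta_1\times\Theta_2$, and may lie on the boundary of $\Theta$.

**[D1]** (i) The coefficients $a$ and $\sigma$ are continuous, and Lipschitz in $x$ uniformly over $O_2$ and $O_1$, respectively. Moreover, $B\ge cI$ on $\mathbb R^\ell\times O_1$.

(ii) For each $x$, the functions $a(x,\cdot)$ and $B(x,\cdot)$ are real analytic. Their parameter derivatives of every order, including order zero, and also $\partial_xB$ and $\partial_x^2B$, are jointly continuous. They have at most polynomial growth in $x$, uniformly in the parameter. The degree may depend on the order of the derivative.

**[D2]** For each $\theta^*\in K$, the process $X$ is stationary. Uniformly on $K$, every moment of $X_0$ is bounded, and the strong mixing coefficients satisfy $\alpha_X(t)\le Ce^{-ct}$.

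We observe $X$ at $t_i=ih$, $0\le i\le n$. We assume that $h=h_n\to0$, that $nh^2$ is bounded, and that $nh\ge n^{\epsilon_0}$ for some $\epsilon_0>0$ and all large $n$. Write $a_i(\theta_2)=a(X_{t_{i-1}},\theta_2)$ and $B_i(\theta_1)=B(X_{t_{i-1}},\theta_1)$. The quasi-log likelihood is
$$\mathbb H_n(\theta)=-\frac12\sum_{i=1}^n\Big\{h^{-1}B_i(\theta_1)^{-1}\big[(X_{t_i}-X_{t_{i-1}}-ha_i(\theta_2))^{\otimes2}\big]+\log\det B_i(\theta_1)\Big\}.$$

Since the parameter may be unidentifiable, we measure the error of the coefficient functions. With $|f|_{(q)}=\sup_x(1+|x|)^{-q}|f(x)|$, put
$$d_n(\theta)^2=n\,|B(\cdot,\theta_1)-B(\cdot,\theta_1^*)|_{(q)}^2+nh\,|a(\cdot,\theta_2)-a(\cdot,\theta_2^*)|_{(q)}^2.$$
We first show that finitely many values of $x$ determine these distances up to constants.

**Lemma 1** *Let $(f,O)$ be $(B,O_1)$ or $(a,O_2)$, and assume* [D1]. *Put $f_x(\theta,\lambda)=f(x,\theta)-f(x,\lambda)$. For every compact $S\subset O$, there are points $x_1,\dots,x_J$ and constants $q,\eta,c,C>0$ such that $\kappa=\sum_j|f_{x_j}|^2$ satisfies, on $S\times S$,*
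$$|f_x|\le C(1+|x|)^q\kappa^{1/2}\quad(x\in\mathbb R^\ell),\qquad\max_j\inf_{|x-x_j|<\eta}|f_x|^2\ge c\,\kappa.\tag{9}$$

*Proof* Cover $S\times S$ by the interiors of finitely many closed cubes in $O\times O$. Let $\widetilde O$ be the union of these interiors.

The ring of germs of real analytic functions along a compact cube is Noetherian (Frisch 1967). On each cube, the ideal generated by the components of all the $f_x$ is therefore generated by finitely many of them. Let $x_1,\dots,x_J$ be all the points so selected. For every $x$ there is then a finite constant $C_x$ with $|f_x|\le C_x\kappa^{1/2}$ on $\widetilde O$.

Lemma 3 now applies to the components of the deterministic functions $f_x$ and $f_x-f_{x_j}$, with constants independent of $x$. The norm $|f_x|_{s,\widetilde O}$ grows at most polynomially in $x$, which gives the first inequality.

The norm $|f_x-f_{x_j}|_{s,\widetilde O}$ tends to zero as $x\to x_j$. For small $\eta$ we thus have $|f_x-f_{x_j}|\le\frac12(\kappa/J)^{1/2}$ on $S\times S$ whenever $|x-x_j|<\eta$. At each point of $S\times S$, some $j$ satisfies $|f_{x_j}|\ge(\kappa/J)^{1/2}$. The second inequality follows. □

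**Theorem 7** *Assume* [D1], [D2] *and the sampling conditions above. There are $q,c>0$ such that, for every $L>0$,*
$$\sup_n\sup_{\theta^*\in K}P_{\theta^*}\Big[\sup_{\theta\in\Theta:\ d_n(\theta)\ge r}\big\{\mathbb H_n(\theta)-\mathbb H_n(\theta^*)+c\,d_n(\theta)^2\big\}\ge0\Big]\le\frac{C_L}{r^L}\qquad(r>0).$$
*Consequently, any measurable maximizer $\hat\theta_n$ of $\mathbb H_n$ on $\Theta$ satisfies*
$$\sup_n\sup_{\theta^*\in K}E_{\theta^*}[d_n(\hat\theta_n)^p]<\infty\qquad(p>0).$$

*Proof* Choose open sets $O_i'\supset\Theta_i$ with compact closures in $O_i$. Apply Lemma 1 on these closures to obtain $\kappa_1$ for $B$ and $\kappa_2$ for $a$, with a common $q$. By (9) and evaluation at the points $x_j$,
$$d_n(\theta)^2\asymp n\kappa_1(\theta_1,\theta_1^*)+nh\kappa_2(\theta_2,\theta_2^*),\tag{10}$$
uniformly in all variables. In particular, $d_n\le C\sqrt n$. We may therefore assume that $r\le C\sqrt n$ and, by enlarging $C_L$, that $n$ is large. We shall apply Theorem 4 with $U_n=\Theta$, $\rho_1=0$, $\lambda_0=\theta^*$ and $w_n=c_0d_n$, where $c_0$ is chosen in (c).

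(a) *Decomposition.* Put $e_i=X_{t_i}-X_{t_{i-1}}-ha_i(\theta_2^*)$ and $B_i^*=B_i(\theta_1^*)$. For $\theta,\lambda\in O_1\times O_2$, let
$$F_n^1(\theta,\lambda)=-\frac1{2\sqrt n}\sum_i\operatorname{tr}\big\{(B_i(\theta_1)^{-1}-B_i(\lambda_1)^{-1})(h^{-1}e_ie_i^\top-B_i^*)\big\},$$
$$F_n^2(\theta,\lambda)=\frac1{\sqrt{nh}}\sum_i(a_i(\theta_2)-a_i(\lambda_2))^\top B_i(\theta_1)^{-1}e_i.$$
Expanding the quadratic form in $\mathbb H_n$ gives
$$\mathbb H_n(\theta)-\mathbb H_n(\theta^*)=\sqrt nF_n^1(\theta,\theta^*)+\sqrt{nh}F_n^2(\theta,\theta^*)-\mathbb D_n(\theta),$$
where
$$\begin{aligned}\mathbb D_n(\theta)={}&\frac12\sum_i\big\{\operatorname{tr}(B_i(\theta_1)^{-1}B_i^*)-\ell-\log\det(B_i(\theta_1)^{-1}B_i^*)\big\}\\&+\frac h2\sum_iB_i(\theta_1)^{-1}\big[(a_i(\theta_2)-a_i(\theta_2^*))^{\otimes2}\big].\end{aligned}$$

(b) *Condition* [R]. Take $O=(O_1'\times O_2')^2$. Part (i) follows from (10). By ellipticity and (9), $|F_n^j|\le R_n\kappa_j^{1/2}$ on $O$ for a finite random variable $R_n$. This gives (ii).

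For (iii), let $\mu_i=\int_{t_{i-1}}^{t_i}\sigma(X_t,\theta_1^*)\,dW_t$. For every $p\ge2$, the Lipschitz and moment conditions give
$$\|\mu_i\|_p\le C_ph^{1/2},\qquad\|e_i-\mu_i\|_p\le C_ph^{3/2}.$$
Itô's formula for $B(X_t,\theta_1^*)$ gives
$$\big\|h^{-1}E[\mu_i\mu_i^\top\mid\mathcal F_{t_{i-1}}]-B_i^*\big\|_p\le C_ph.$$
Thus $h^{-1}e_ie_i^\top-B_i^*$ is the sum of a martingale difference bounded in $L^p$ and a remainder of order $h$ in $L^p$.

The parameter-dependent factors in $F_n^j$ are $\mathcal F_{t_{i-1}}$-measurable, and each of their derivatives is bounded in every $L^p$. The inequalities of Burkholder, Hölder and Minkowski therefore give
$$\|\partial_{(\theta,\lambda)}^kF_n^j(\theta,\lambda)\|_p\le C_{k,p}(1+\sqrt nh)\le C'_{k,p}$$
on $(O_1\times O_2)^2$, for all $k$ and $p$. Sobolev's inequality on finitely many balls covering $\overline O$ yields (iii).

(c) *Condition* [G1]. Let $\mathcal A$ be the finite family of open balls appearing in (9) for $B$ and for $a$. Put
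$$\chi_n=\min_{A\in\mathcal A}\frac1n\sum_{i=1}^n1_A(X_{t_{i-1}}).$$
Every summand of $\mathbb D_n$ is nonnegative. On the union of these balls, the eigenvalues of $B$ stay in a compact subset of $(0,\infty)$. There the summands of the two sums are at least $c|B_i(\theta_1)-B_i^*|^2$ and $c|a_i(\theta_2)-a_i(\theta_2^*)|^2$, respectively. By (9) and (10),
$$\mathbb D_n(\theta)\ge c_1\chi_nd_n(\theta)^2\qquad(\theta\in\Theta).\tag{11}$$

Let $X^{x,\theta}$ be the solution started at $x$. By the support theorem for elliptic diffusions (Stroock and Varadhan 1972, with localization), the law of $X_1^{x,\theta}$ charges every nonempty open set. This law is weakly continuous in $(x,\theta)$ by [D1](i). Hence $P[X_1^{x,\theta}\in A]$ is positive and lower semicontinuous, and so it is bounded away from zero on compact sets. Stationarity and the uniform moment bound now give $\chi_*>0$ with $P_{\theta^*}[X_0\in A]\ge2\chi_*$ for all $A\in\mathcal A$ and $\theta^*\in K$.

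For uniformly bounded centered variables $Y_i$ with mixing coefficients at most $Ce^{-chk}$ at lag $k$, where $h\le1$, Lemma 4 of Yoshida (2011) gives
$$E\Big|\sum_{i=1}^nY_i\Big|^p\le C_p\{(n/h)^{p/2}+nh^{1-p}\}\qquad(p\ge2).$$
Apply this to the centered indicators of the balls, with $p\epsilon_0\ge L$. We obtain
$$P_{\theta^*}[\chi_n<\chi_*]\le C_p(nh)^{-p/2}\le Cn^{-L/2}\le Cr^{-L}.$$
By (11), [G1] holds with $c_0^2=c_1\chi_*$.

Theorem 4 gives the first assertion with $c=c_0^2/2$. The second follows as in Corollary 1. □

*Remark 6* Condition [D1] asks for more parameter regularity than the four derivatives used in Yoshida (2011). In return, the identifiability conditions [D3] and [D4] of that paper are absent, and no logarithm enters the rates $\sqrt n$ and $\sqrt{nh}$.

No complex neighborhood common to all $x$ is needed. For example, [D1] admits the drift
$$a(x,\theta_2)=-x+\sum_{j=1}^Jc_j\tanh(\alpha_j^\top x+\gamma_j),\qquad\theta_2=(c_j,\alpha_j,\gamma_j)_{j\le J},$$
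on any bounded parameter set, including values at which units vanish or coincide.

## 6 Two basic inequalities

This section proves the two lemmas on which the preceding sections rest. Neither depends on earlier results of this article.

### 6.1 Polynomials on an arbitrary set

**Lemma 2** *Let $A\subset\mathbb R^m$ be nonempty and bounded, let $M>0$, and fix a type of size $n$. There are $D\le\lceil M\rceil^mn$ points $z_1,\dots,z_D\in A$ such that every real polynomial $\mathsf P$ of that type satisfies*
$$\sup_A|\mathsf P|^M\le2\sum_{j=1}^D|\mathsf P(z_j)|^M.$$

*Proof* Let $(n_1,\dots,n_m)$ be the type and put $q=\lceil M\rceil$. Let $g_1,\dots,g_D$ be a basis of the space of restrictions to $A$ of polynomials of type $(qn_1,\dots,qn_m)$.

The function $|\det(g_i(z_j))|$ is bounded on $A^D$ and is not identically zero. Choose points at which it is at least half its supremum. By Cramer's rule, every $g$ in the space satisfies $g(z)=\sum_jl_j(z)g(z_j)$, with $|l_j|\le2$ on $A$. Taking $g=\mathsf P^q$ gives
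$$\sup_A|\mathsf P|^q\le2\sum_j|\mathsf P(z_j)|^q.$$
Raise both sides to the power $M/q\le1$ and use subadditivity. □

### 6.2 Division by an analytic function

We use the theorem of Hironaka (1964) in the form given by Atiyah (1970). If a real analytic function $\kappa$ on an open subset of $\mathbb R^n$ does not vanish identically near a point, then that point has a neighborhood $W$ with the following property. There is a proper analytic map $g$ from an $n$-dimensional real analytic manifold onto $W$ such that, in suitable coordinates centered at any point of the manifold, $\kappa\circ g$ is a monomial times a nonvanishing analytic function.

**Lemma 3** *Let $O\subset\mathbb R^n$ be open, let $\kappa:O\to[0,\infty)$ be real analytic, and let $S\subset O$ be compact. There are $s\in\mathbb N$ and $C$, depending only on $\kappa$, $O$ and $S$, with the following property. Suppose that random functions $F(\cdot,\tau)\in C^s(O)$, $\tau\in\mathcal T$, satisfy*
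$$\lim_{A\to\infty}\sup_{z\in O}P\big[\sup_\tau|F(z,\tau)|>A\kappa(z)^{1/2}\big]=0.\tag{12}$$
*Then, almost surely,*
$$|F(z,\tau)|\le C\,|F(\cdot,\tau)|_{s,O}\,\kappa(z)^{1/2}\qquad(z\in S,\ \tau\in\mathcal T).$$

*Proof* On a component of $O$ where $\kappa\equiv0$, condition (12) and continuity give $F\equiv0$ almost surely. By resolution of singularities and compactness, the rest of $S$ is covered by the images of finitely many analytic maps $g:[-1,1]^n\to O$ such that
$$c|v^k|\le\kappa(g(v))^{1/2}\le C|v^k|,\qquad v^k=v_1^{k_1}\cdots v_n^{k_n}.$$
The $k_i$ are integers, because $\kappa\ge0$ forces the exponents of its monomial to be even. Let $s\ge1$ be at least $k_1+\dots+k_n$ for all these maps. Fix one map and put $G(v,\tau)=F(g(v),\tau)$.

Take $i$ with $k_i\ge1$ and a point $v$ with $v_i=0$. Let $\mathbf e_i$ be the $i$th unit vector. By (12),
$$t^{1-k_i}\sup_\tau|G(v+t\mathbf e_i,\tau)|\longrightarrow0\qquad(t\downarrow0)$$
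in probability, and hence almost surely along a sequence. Taylor's formula then forces $\partial_i^lG(v,\tau)=0$ for all $l<k_i$ and all $\tau$. Apply this to a countable dense set of such points $v$. By continuity, these derivatives vanish on the whole slice $\{v_i=0\}$, outside a single null set.

Their derivatives in the other coordinates vanish on that slice as well. We may therefore apply Taylor's formula successively in $v_1,\dots,v_n$, which gives
$$|G(v,\tau)|\le|v^k|\sup_{[-1,1]^n}\big|\partial_1^{k_1}\cdots\partial_n^{k_n}G(\cdot,\tau)\big|\le C\,|F(\cdot,\tau)|_{s,O}\,\kappa(g(v))^{1/2}.$$
Taking the largest constant over the finitely many maps completes the proof. □

## References

Altschuler, J. M., Parrilo, P. A. (2021). Kernel approximation on algebraic varieties. arXiv:2106.02755.

Atiyah, M. F. (1970). Resolution of singularities and division of distributions. *Communications on Pure and Applied Mathematics, 23*, 145–150.

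Bloom, T., Bos, L., Calvi, J.-P., Levenberg, N. (2012). Polynomial interpolation and approximation in $\mathbb C^d$. *Annales Polonici Mathematici, 106*, 53–81.

Brenner, S. C., Scott, L. R. (2008). *The mathematical theory of finite element methods* (3rd ed.). New York: Springer.

Frisch, J. (1967). Points de platitude d'un morphisme d'espaces analytiques complexes. *Inventiones Mathematicae, 4*, 118–138.

Gassiat, E., van Handel, R. (2014). The local geometry of finite mixtures. *Transactions of the American Mathematical Society, 366*, 1047–1072.

Hironaka, H. (1964). Resolution of singularities of an algebraic variety over a field of characteristic zero, I, II. *Annals of Mathematics, 79*, 109–326.

Ibragimov, I. A., Has'minskii, R. Z. (1981). *Statistical estimation: Asymptotic theory*. New York: Springer.

Kinoshita, Y., Yoshida, N. (2019). Penalized quasi likelihood estimation for variable selection. arXiv:1910.12871.

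Kutoyants, Y. A. (2004). *Statistical inference for ergodic diffusion processes*. London: Springer.

Liu, X., Shao, Y. (2003). Asymptotics for likelihood ratio tests under loss of identifiability. *Annals of Statistics, 31*, 807–832.

Masuda, H., Shimizu, Y. (2017). Moment convergence in regularized estimation under multiple and mixed-rates asymptotics. *Mathematical Methods of Statistics, 26*, 81–110.

Nishiyama, Y. (2010). Moment convergence of M-estimators. *Statistica Neerlandica, 64*, 505–507.

Stroock, D. W., Varadhan, S. R. S. (1972). On the support of diffusion processes with applications to the strong maximum principle. In *Proceedings of the Sixth Berkeley Symposium on Mathematical Statistics and Probability* (Vol. 3, pp. 333–359).

Uchida, M., Yoshida, N. (2013). Quasi likelihood analysis of volatility and nondegeneracy of statistical random field. *Stochastic Processes and their Applications, 123*, 2851–2876.

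van der Vaart, A. W., Wellner, J. A. (1996). *Weak convergence and empirical processes*. New York: Springer.

Watanabe, S. (2009). *Algebraic geometry and statistical learning theory*. Cambridge: Cambridge University Press.

Yoshida, J., Yoshida, N. (2023). Penalized estimation for non-identifiable models. arXiv:2301.09131.

Yoshida, N. (2011). Polynomial type large deviation inequalities and quasi-likelihood analysis for stochastic differential equations. *Annals of the Institute of Statistical Mathematics, 63*, 431–479.

Yoshida, N. (2018). Partial quasi likelihood analysis. arXiv:1801.00279.

Yoshida, N. (2021). Simplified quasi-likelihood analysis for a locally asymptotically quadratic random field. arXiv:2102.12460.
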